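\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Composability of continuous $f$-entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every continuous $f$ on $(0,1)$ and all fixed $n\ge3$, $m\ge2$, we find the exact number of continuous real parameters of an $n$-point distribution $P$ that determine $-\sum_{i,j}f(p_iq_j)$ for all $m$-point distributions $Q$. This yields a complete list of the continuous $f$ for which $-\sum_if(p_i)$ is composable on one such pair of alphabets. Up to scale and additive constants, the entropies on the list are those of Tsallis (including Shannon's), that of Burg, and a family of functions of the largest probability.
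\end{abstract}

\section{Introduction}

Let $f$ be a continuous real function on $(0,1)$, and let $\Delta_n$ be the set of probability distributions on $n$ points with all probabilities positive. The $f$-entropy of $P\in\Delta_n$ is
\[
H_f(P)=-\sum_{i=1}^n f(p_i).
\]
We call it \emph{$(n,m)$-composable} if there is a function $g$, of which no regularity is required, such that
\begin{equation}\label{eq:comp}
H_f(P\otimes Q)=g(H_f(P),H_f(Q)),\qquad P\in\Delta_n,\ Q\in\Delta_m.
\end{equation}
The standard examples are the Tsallis entropies \cite{havrda,tsallis}, given by $f(x)=(x-x^q)/(1-q)$, with Shannon's $f(x)=x\log x$ at $q=1$.

Following work of Hotta and Joichi \cite{hotta}, Petersen \cite{petersen} proved that these are the only normalized examples when $f$ is analytic and strictly convex and one law $g$ holds for all distributions. Enciso and Tempesta \cite{enciso} reached the same conclusion, up to a factor, for $f\in C^2((0,1))\cap C^1([0,1])$ and $g\in C^1$. Recently Bom and Bessa \cite{bom} treated continuous $f$ on $[0,1]$ with $f(0)=f(1)=0$, under the hypothesis that $H_f$ is unbounded above. They need only two uniform distributions $Q$, but $P$ must range over alphabets of every size, and their hypothesis excludes the Tsallis entropies with $q>1$. When the law is prescribed to be $x+y+\gamma xy$, Losonczi \cite{losonczi} had already solved (\ref{eq:comp}) for measurable $f$ and fixed $n\ge3$, $m\ge2$. The corresponding problem for $f$-divergences is solved in \cite{cruz}.

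Here we solve (\ref{eq:comp}) for continuous $f$ and arbitrary $g$, on any single pair of alphabets with $n\ge3$ and $m\ge2$ (Theorem \ref{thm:class}). In this generality the Tsallis entropies are no longer alone. Apart from Burg's $f(x)=-\log x$, there is an infinite-dimensional family of solutions that depend only on $\max_ip_i$, and some of these have smooth convex $f$. The classification fails for $n=m=2$, and it fails if continuity is replaced by measurability.

We obtain it from a more general result, which says how far an arbitrary continuous $f$ is from being composable. Let $d_{n,m}(f)$ be the least $d\ge0$ for which there are a continuous map $T:\Delta_n\to\R^d$ and a function $g$ with
\begin{equation}\label{eq:summary}
H_f(P\otimes Q)=g(T(P),Q),\qquad P\in\Delta_n,\ Q\in\Delta_m.
\end{equation}
The components of $T$ need not be $f$-entropies. Composability implies $d_{n,m}(f)\le1$. Theorem \ref{thm:dim} states that
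\[
d_{n,m}(f)=\min\{n-1,\ r_m(f)+k(f)\}\qquad(n\ge3,\ m\ge2),
\]
with invariants defined at the start of the next section. Roughly, $f$ must agree on some interval $(0,c)$ with a finite combination of functions $x^z(\log x)^l$ if any saving is to be possible. Then $r_m$ counts the power sums that this combination involves, and $k$ counts the probabilities that can exceed $c$.

Finally, Theorem \ref{thm:two} returns to the setting of \cite{bom} and replaces unboundedness by the weaker condition that $f$ is not linear near $0$. This recovers all $q>0$.

Some of the ideas used are classical. Bounding the dimension of a statistic by the rank of a Jacobian, and the appearance of exponential polynomials under a group of dilations, come from the theory of sufficient statistics \cite{dynkin,bnp}. That rank argument needs differentiable functions, which we obtain by averaging over $Q$. The use of tangent lines in the first case of Theorem \ref{thm:dim} is the idea of Terracini's lemma. The main difficulties here are that $Q$ may have only two points and that the constraint $\sum_ip_i=1$ can lower the rank. They are dealt with in Lemmas \ref{lem:euler} and \ref{lem:laurent}.

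\section{Composability with several parameters}

Put $\theta=x\,d/dx$. A \emph{generalized polynomial} is a finite linear combination of functions $x^z(\log x)^l$ on $(0,\infty)$, with $z\in\mathbb{C}$ and $l\in\{0,1,\dots\}$. These functions are analytic. On any interval they are exactly the distributional solutions of the equations $\pi(\theta)u=0$, where $\pi$ is a nonzero polynomial. Since $\pi(\theta)x^j=\pi(j)x^j$, a generalized polynomial that agrees to the right of $0$ with a function meromorphic at $0$ is a Laurent polynomial. If that function is holomorphic at $0$, it is a polynomial.

Let $c=c(f)$ be the supremum of the $\beta\in[0,1]$ such that $f$ agrees on $(0,\beta)$ with a generalized polynomial. If $c=0$, put $k(f)=\infty$ and $r_m(f)=0$. If $c>0$, then $f$ agrees on $(0,c)$ with a unique generalized polynomial $f_0$. In that case we put
\[
k(f)=\lceil 1/c\rceil-1,\qquad\text{so that}\qquad kc<1\le(k+1)c,
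\]
and we let $r_m(f)$ be the dimension, modulo affine functions, of the real space
\[
E=\spn\Big\{x\mapsto\sum_{j=1}^m f_0(q_jx)\ :\ Q\in\Delta_m\Big\}.
\]

To compute $r_m$, write $f_0''(x)=\sum_{z\in Z}x^{z-2}\pi_z(\log x)$ with $Z$ finite and the polynomials $\pi_z$ nonzero, and put $S_{z,l}(Q)=\sum_jq_j^z(\log q_j)^l$. Taylor's formula gives
\begin{equation}\label{eq:kernel}
\frac{d^2}{dx^2}\sum_jf_0(q_jx)=\sum_{z\in Z}\sum_{l=0}^{\deg\pi_z}S_{z,l}(Q)\,\frac{x^{z-2}\pi_z^{(l)}(\log x)}{l!}.
\end{equation}
The functions of $x$ on the right are linearly independent. Hence $r_m$ is the dimension of the complex span of the functions $S_{z,l}$ on $\Delta_m$ that occur in (\ref{eq:kernel}).

\begin{lemma}\label{lem:r}
Let $c>0$ and $m\ge2$. Then $r_m=0$ if and only if $f_0$ is affine. If $r_m=1$, then $f_0''(x)=ax^{q-2}$ or $f_0''(x)=a/x+b/x^2$ with $a,b,q$ real. For $m\ge3$ we have $r_m=\sum_{z\in Z}(1+\deg\pi_z)$, except that $1$ must be subtracted when $\{0,1\}\subseteq Z$.
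\end{lemma}

\begin{proof}
A linear relation among the $S_{z,l}$ is an identity $\sum_jG(q_j)=0$ on $\Delta_m$, where $G$ is a generalized polynomial. If $m\ge3$, differentiation gives $G'(q_1)=G'(q_2)$ whenever $q_1+q_2<1$. So $G$ is a multiple of $mt-1$, which proves the last statement. If $m=2$, then $G(t)=-G(1-t)$ is holomorphic at $0$. For every $m\ge2$, therefore, a relation involves only the positive functions $S_{j,0}$ with $j=0,1,2,\dots$

In particular no $S_{z,l}$ vanishes identically, which proves the first statement. The functions $S_{j,0}$ with $j\ge1$ all tend to $1$ at a vertex and take distinct values at the uniform distribution, while $S_{0,0}=mS_{1,0}$. So $S_{0,0},S_{1,0}$ is the only proportional pair. If $r_m=1$, then (\ref{eq:kernel}) contains either just this pair or a single term. In the latter case the exponent is real because $f_0$ is real.
\end{proof}

Lower bounds for $d_{n,m}$ will come from the following standard observation.

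\begin{lemma}\label{lem:rank}
Let $T:\Delta_n\to\R^d$ be continuous. Let $h_1,\dots,h_N\in C^1((0,1))$ be such that each $\sum_ih_a(p_i)$ is a function of $T(P)$. If at some $P$ the $N+1$ vectors $(1,\dots,1)$ and $(h_a'(p_1),\dots,h_a'(p_n))$ are linearly independent, then $d\ge N$.
\end{lemma}

\begin{proof}
The map $P\mapsto(\sum_ih_a(p_i))_{a\le N}$ is a submersion at the given point. It thus has a continuous right inverse $\sigma$ on a nonempty open subset of $\R^N$. The map $T\circ\sigma$ is continuous and injective, so $d\ge N$ by invariance of domain.
\end{proof}

Since $f$ need not be differentiable, we apply this to averages. Fix $m\ge2$, put $F(x,Q)=\sum_jf(q_jx)$, and for real $\varphi\in C_c^\infty(\Delta_m)$ define
\begin{equation}\label{eq:average}
h_\varphi(x)=\int_{\Delta_m}F(x,Q)\varphi(Q)\,dQ=\frac1x\int_0^1f(y)\,\bar\varphi(y/x)\,dy.
\end{equation}
Here $\bar\varphi\in C_c^\infty((0,1))$ is the sum of the $m$ marginals of $\varphi$, extended by zero. The last expression shows that $h_\varphi$ is smooth on $(0,1)$. Let
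\[
V=\{h_\varphi:\varphi\in C_c^\infty(\Delta_m)\},\qquad W=\{h'+a:h\in V,\ a\in\R\}.
\]
For $P\in\Delta_n$, let $\rho(P)$ be the rank of the evaluation map $u\mapsto(u(p_1),\dots,u(p_n))$ on $W$. If (\ref{eq:summary}) holds, then $\sum_ih_\varphi(p_i)=-\int H_f(P\otimes Q)\varphi(Q)\,dQ$ is a function of $T(P)$. So Lemma \ref{lem:rank} gives
\begin{equation}\label{eq:lower}
d_{n,m}(f)\ge\rho(P)-1\qquad\text{for every }P\in\Delta_n.
\end{equation}

\begin{lemma}\label{lem:euler}
If $c>0$, then $V$ and $E$ have the same restriction to $(0,c)$, and the restriction of $W$ to $(0,c)$ is a space of generalized polynomials of dimension $r_m+1$. The restriction of $W$ to any nonempty open interval in $(c,1)$ is infinite-dimensional.
\end{lemma}

\begin{proof}
On $(0,c)$ the functions $F(\cdot,Q)$ span the finite-dimensional space $E$. Their averages $h_\varphi$ lie in $E$ and approximate each of them, so they fill $E$. Differentiation maps the restriction of $W$ onto $\{h'':h\in E\}$, with the constants as kernel. This proves the first assertion.

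For the second, we begin by showing that
\begin{equation}\label{eq:invariant}
\theta^2V\subseteq\theta V+V.
\end{equation}
Suppose first that $f$ is smooth, and use $a_j=xq_j$ as coordinates on $(0,1)\times\Delta_m$. Then $F=\sum_jf(a_j)$, so $\partial_{a_1}\partial_{a_2}F=0$. We have $\partial_{a_j}=x^{-1}(\theta+X_j)$, where $X_j$ is the vector field on $\Delta_m$ whose value at $Q$ is the $j$th vertex minus $Q$. Hence $(\theta-1+X_1)(\theta+X_2)F=0$, that is,
\[
\theta^2F=\theta(1-X_1-X_2)F+(1-X_1)X_2F.
\]
Multiplying by $\varphi$ and integrating by parts in $Q$, we obtain
\[
\theta^2h_\varphi=\theta h_{\varphi_1}+h_{\varphi_2},
\]
where the test functions $\varphi_1,\varphi_2$ depend on $\varphi$ but not on $f$. By (\ref{eq:average}), this identity is preserved under locally uniform limits of $f$. So (\ref{eq:invariant}) holds for every continuous $f$.

Now suppose that $W$, and hence $V$, has a finite-dimensional restriction to an interval $I=(\alpha,\beta)$. By (\ref{eq:invariant}), the restriction of $V+\theta V$ to $I$ is a finite-dimensional $\theta$-invariant space. It is therefore annihilated by $\pi(\theta)$ for some nonzero polynomial $\pi$. Products of test functions span a dense subspace of the test functions on $I\times\Delta_m$, so $\pi(\theta)F=0$ there in the sense of distributions.

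In the coordinates $a_j$ we have $\theta=\sum_ja_j\partial_{a_j}$. Writing $G$ for the distribution $\pi(\theta)f$, we get
\[
\sum_jG(a_j)=0\quad\text{on}\quad\Big\{a\in(0,1)^m:\ \alpha<\sum_ja_j<\beta\Big\}.
\]
Differentiate with respect to $a_1$. As $m\ge2$, this open set projects onto all of $(0,\beta)$, so $G'=0$ on $(0,\beta)$. Thus $\theta\pi(\theta)f=0$ on $(0,\beta)$, and $\beta\le c$.
\end{proof}

We must now find $P$ with $\rho(P)$ large, and here the constraint $\sum_ip_i=1$ matters. The space spanned by $1$, $x$ and $x^3-x^2$, for instance, has rank at most $2$ at every point of $\Delta_3$. This is the classical collinearity condition on a cuspidal cubic. The next lemma isolates a feature that all such examples share. The degree of a Laurent polynomial means its highest exponent.

\begin{lemma}\label{lem:laurent}
Let $n\ge3$, and let $Y$ be an $n$-dimensional space of real generalized polynomials containing $1$. Suppose that for each $P\in\Delta_n$ some nonzero element of $Y$ vanishes at $p_1,\dots,p_n$. Then $Y$ consists of Laurent polynomials. Moreover, if $D$ is the largest degree in $Y$, every element of degree $D$ has a nonzero coefficient of $x^{D-1}$.
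\end{lemma}

\begin{proof}
Take $p_3,\dots,p_n>0$ with $s=1-\sum_{i\ge3}p_i>0$, and suppose that the elements of $Y$ vanishing at these points have a basis $u,v$. The hypothesis, applied to $(x,s-x,p_3,\dots,p_n)$, gives $u(x)v(s-x)=u(s-x)v(x)$ for $0<x<s$. So $R=u/v$ satisfies
\begin{equation}\label{eq:reflect}
R(x)=R(s-x).
\end{equation}

By analyticity we can choose $y_1,\dots,y_n\in(0,1/n)$ and a basis $\ell_1,\dots,\ell_n$ of $Y$ with $\ell_a(y_a)=1$ and $\ell_a(y_b)=0$ for $b\ne a$. Equation (\ref{eq:reflect}) applies to each quotient $\ell_a/\ell_b$ with $a\neq b$, and shows that it is meromorphic at $0$. Since $\sum_a\ell_a=1$, the function $1/\ell_b$ is meromorphic at $0$ as well. Hence each $\ell_b$ is a Laurent polynomial.

Suppose now that $u_1\in Y$ is monic of degree $D$ and has no term $x^{D-1}$. Extend it to a monic basis $u_1,\dots,u_n$ with degrees $D=\nu_1>\dots>\nu_n$, and put
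\[
Y_1=\spn(u_2,\dots,u_n),\qquad Y_2=\spn(u_3,\dots,u_n).
\]
Let $\Omega$ be the nonempty open set of $p=(p_3,\dots,p_n)$ as above at which evaluation $Y_2\to\R^{n-2}$ is bijective. For $p\in\Omega$ there are unique $u_p\in u_1+Y_2$ and $v_p\in u_2+Y_2$ vanishing at $p_3,\dots,p_n$. The rational function $R_p=u_p/v_p$ satisfies (\ref{eq:reflect}).

Comparing leading terms at infinity shows that $\delta=\nu_1-\nu_2$ is even. Thus $\delta\ge2$, and $u_p$ has no term $x^{D-1}$. Write $v_p=x^{\nu_2}-b(p)x^{\nu_2-1}+\cdots$. Then $R_p=x^\delta+b(p)x^{\delta-1}+O(x^{\delta-2})$, and the next coefficient in (\ref{eq:reflect}) gives
\begin{equation}\label{eq:b}
b(p)=-\frac\delta2\Big(1-\sum_{i\ge3}p_i\Big)<0.
\end{equation}

Fix $p\in\Omega$, and let $w_3,\dots,w_n$ be the basis of $Y_2$ dual to evaluation at $p_3,\dots,p_n$. When $p_i$ is replaced by a nearby number $y$, the function $v_p$ is replaced by $v_p-(v_p(y)/w_i(y))w_i$. If $\kappa_i$ is the coefficient of $x^{\nu_2-1}$ in $w_i$, then (\ref{eq:b}) gives
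\[
\kappa_i\,v_p(y)=\frac\delta2\,(y-p_i)\,w_i(y).
\]
This holds for $y$ in an interval, hence identically. So $xw_i\in Y_1$ for each $i$, that is, $xY_2\subseteq Y_1$.

The space $Y_2$ consists of the elements of $Y_1$ of degree less than $\nu_2$. By induction, $x^ju_n\in Y_1$ for $0\le j\le\nu_2-\nu_n$. Since $\nu_2-\nu_n\ge n-2$ and $\dim Y_1=n-1$, the functions $u_n,xu_n,\dots,x^{n-2}u_n$ form a basis of $Y_1$. Consequently
\[
v_p(x)=u_n(x)\prod_{i\ge3}(x-p_i)\qquad\text{for all }p\in\Omega.
\]

Suppose that $u_n$ has a complex zero $\zeta\ne0$. All of $Y_1$ vanishes at $\zeta$, and $1\in Y$, so $u_p(\zeta)=u_1(\zeta)\ne0$. Thus $R_p$ has a pole at $\zeta$, and by (\ref{eq:reflect}) also at $s-\zeta$. It follows that $s-\zeta$ is $0$, a zero of $u_n$, or one of the $p_i$. These are finitely many nontrivial affine conditions on $p$, and they cannot cover the open set $\Omega$. So $u_n$ is a monomial. But then $b(p)=\sum_{i\ge3}p_i>0$, contrary to (\ref{eq:b}).
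\end{proof}

\begin{theorem}\label{thm:dim}
For every continuous $f:(0,1)\to\R$ and all $n\ge3$, $m\ge2$,
\[
d_{n,m}(f)=\min\{n-1,\ r_m(f)+k(f)\}.
\]
\end{theorem}

\begin{proof}
Write $r=r_m(f)$ and $k=k(f)$. The choice $T(P)=(p_1,\dots,p_{n-1})$ gives $d_{n,m}\le n-1$. Suppose that $r+k<n-1$, and let $h_1,\dots,h_r$ be a basis of $E$ modulo affine functions. For each $Q$, the sum $\sum_{i,j}f_0(p_iq_j)$ is determined by the $r$ numbers $\sum_ih_a(p_i)$. The sum $\sum_{i,j}(f-f_0)(p_iq_j)$ involves only the $p_i$ that exceed $c$, and there are at most $k$ of those. So these $r$ numbers, together with the $k$ largest probabilities in decreasing order, form a continuous map $T$ satisfying (\ref{eq:summary}).

By (\ref{eq:lower}), it remains to find $P\in\Delta_n$ with $\rho(P)\ge\min\{n,r+k+1\}$. We shall use that every subspace of finite codimension in $W$ has an infinite-dimensional restriction to each open interval in $(c,1)$, by Lemma \ref{lem:euler}.

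\emph{Case $k\ge n-1$.} The interval $I=(c,1/(n-1))$ is nonempty. Let $W_*$ have finite codimension in $W$. Choose $u\in W_*$ without zeros on a subinterval of $I$, and $v\in W_*$ not proportional to $u$ there. At some $x\in I$ we have $(v/u)'(x)\ne0$, and then $w\mapsto(w(x),w'(x))$ maps $W_*$ onto $\R^2$. Applying this to successive kernels, we find $p_1,\dots,p_{n-1}\in I$ such that the $2n-2$ functionals $u\mapsto u(p_i)$ and $u\mapsto u'(p_i)$ are linearly independent on $W$.

Suppose that $\rho<n$ on all of $\Delta_n$. For $(x_1,\dots,x_{n-1})$ near $(p_1,\dots,p_{n-1})$ we then have
\[
u\Big(1-\sum_{i<n}x_i\Big)=\sum_{i<n}\lambda_i(x_1,\dots,x_{n-1})\,u(x_i)\qquad\text{for all }u\in W,
\]
where the $\lambda_i$ are smooth by Cramer's rule. Given $a<n$, choose $b<n$ with $b\ne a$, which is possible as $n\ge3$. Applying $\partial=\partial_{x_a}-\partial_{x_b}$ at the chosen point gives
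\[
0=\sum_{i<n}(\partial\lambda_i)\,u(p_i)+\lambda_au'(p_a)-\lambda_bu'(p_b)\qquad\text{for all }u\in W.
\]
So every $\lambda_a$ vanishes at that point. This is impossible, since $u=1$ gives $\sum_a\lambda_a=1$.

\emph{Case $1\le k\le n-2$.} Let $W_*$ consist of the elements of $W$ that vanish on $(0,c)$. It has codimension $r+1$, so there are $p_1,\dots,p_k\in(c,1/k)$ at which evaluation maps $W_*$ onto $\R^k$. This remains true after a small change of $p_1$. The remaining mass $s=1-\sum_{i\le k}p_i$ satisfies $0<s<1-kc\le c$.

The restriction of $W$ to $(0,c)$ is an $(r+1)$-dimensional space of analytic functions. Hence its evaluation has rank $\min\{n-k,r+1\}$ on a dense set of points $(p_{k+1},\dots,p_n)\in(0,c)^{n-k}$. Choose such a point with sum close to $s$, and adjust $p_1$ so that $P\in\Delta_n$. Since $W_*$ vanishes at $p_{k+1},\dots,p_n$, we get $\rho(P)=k+\min\{n-k,r+1\}$.

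\emph{Case $k=0$.} Now $c=1$, and $W$ is an $(r+1)$-dimensional space of generalized polynomials. If $r+1<n$, take $r+1$ points of $(0,1/n)$ at which evaluation is bijective, and complete them to a distribution.

Let $r+1\ge n$, and suppose that $\rho<n$ everywhere. Lemma \ref{lem:laurent} then applies to every $n$-dimensional subspace of $W$ containing $1$. So $W$ consists of Laurent polynomials, and every element of the largest degree $D\ge0$ has a nonzero coefficient of $x^{D-1}$. For $D=0$ the element $1$ contradicts this. For $D=1$ we get a contradiction by subtracting a constant.

Let $D\ge2$. The derivatives of the elements of $W$ form the span of the functions (\ref{eq:kernel}). Taking $Q$ uniform shows that $f''$ is a Laurent polynomial, so these functions are
\[
\sum_{z\le D+1}a_zS_{z,0}(Q)\,x^{z-2},\qquad a_{D+1}\ne0,
\]
with $z$ running over finitely many integers. We saw in the proof of Lemma \ref{lem:r} that $S_{D+1,0}$ and $S_{D,0}$ are not proportional. Some combination of these functions therefore has degree $D-1$ and no term $x^{D-2}$. Its primitives lie in $W$, have degree $D$, and have no term $x^{D-1}$. This is again a contradiction.
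\end{proof}

\section{Composability with one parameter}

Adding an affine function to $f$ changes $H_f$ by a constant on each $\Delta_n$, so it does not affect $(n,m)$-composability.

\begin{theorem}\label{thm:class}
Let $f:(0,1)\to\R$ be continuous, and fix $n\ge3$ and $m\ge2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $H_f$ is $(n,m)$-composable.
\item[(b)] On $\Delta_n\times\Delta_m$, the value $H_f(P\otimes Q)$ is a function of $H_f(P)$ and $Q$.
\item[(c)] After subtraction of an affine function, $f$ is of one of two types:
\begin{enumerate}
\item[(i)] $ax^q$, $ax\log x$ or $a\log x$, where $a\in\R$ and $q\in\R\setminus\{0,1\}$;
\item[(ii)] zero on $(0,c]$ and strictly monotone on $[c,1)$, where $\frac12\le c<1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Assume (b). Then $d_{n,m}(f)\le1<n-1$, so $r_m+k\le1$ by Theorem \ref{thm:dim}.

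Suppose that $k=0$. Then $f=f_0$, and Lemma \ref{lem:r} gives (i), unless $f$ equals $ax\log x+b\log x$ with $ab\ne0$, up to an affine function. For this function,
\[
\sum_{i,j}f(p_iq_j)=a\sum_ip_i\log p_i+mb\sum_i\log p_i+(\text{a function of }Q).
\]
As $m\ne1$, both $\sum_ip_i\log p_i$ and $\sum_i\log p_i$ would be functions of $H_f(P)$. By Rolle's theorem, a nontrivial combination of $1$, $\log x$ and $1/x$ has at most two zeros. Lemma \ref{lem:rank}, applied with $T=H_f$ at a distribution having three distinct probabilities, would then give $1\ge2$.

Suppose that $k=1$ and $r_m=0$. Then $\frac12\le c<1$ and $f_0$ is affine, so we may assume that $f=0$ on $(0,c]$. At most one probability exceeds $\frac12$, and therefore
\begin{equation}\label{eq:max}
H_f(P)=-f(\max P),\qquad H_f(P\otimes Q)=-f(\max P\cdot\max Q).
\end{equation}
Assume that $f(a)=f(b)$ with $c\le a<b<1$. Every number in $[\frac12,1)$ is the largest probability of a point of $\Delta_n$, and also of a point of $\Delta_m$. So (b) gives $f(at)=f(bt)$ for $\frac12\le t<1$. For $t<\frac12$ both sides vanish. Thus $f(x)=f(ax/b)$ on $(0,b)$, and iteration gives $f=0$ on $(0,b)$. This contradicts $b>c$. Hence $f$ is injective on $[c,1)$, and (ii) follows by continuity.

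Finally, assume (c). In case (i) we get (a) because $\sum_ip_i^q$ is multiplicative, $\sum_ip_i\log p_i$ is additive, and $\sum_{i,j}\log(p_iq_j)=m\sum_i\log p_i+n\sum_j\log q_j$. In case (ii), equation (\ref{eq:max}) shows that $H_f(P)$ and $\mu(P)=\max\{c,\max P\}$ determine each other. We get (a) because $\mu(P\otimes Q)=\max\{c,\mu(P)\mu(Q)\}$.
\end{proof}

In the usual formulation, where one law serves for all alphabets, the result reads as follows.

\begin{corollary}
Let $f$ be continuous on $[0,1]$ with $f(0)=f(1)=0$. Then $H_f$ is composable, with one law for all finite distributions, if and only if it is $(3,2)$-composable. This happens exactly when $H_f$ is a multiple of a Tsallis entropy with $q>0$, or
\begin{equation}\label{eq:new}
H_f(P)=w(1)-w(\max P),
\end{equation}
where $w$ is continuous, zero on $[0,c]$ and strictly monotone on $[c,1]$ for some $c\in[\frac12,1)$.
\end{corollary}

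\begin{proof}
The conditions at $0$ and $1$ reduce the list in Theorem \ref{thm:class} to these cases, with $f(x)=w(x)-w(1)x$ in the second. For these cases the laws found above hold for all finite distributions and do not depend on the sizes.
\end{proof}

The functions $f$ behind (\ref{eq:new}) are linear near $0$. If such functions are excluded and $P$ may have any size, then two uniform distributions $U_N$ suffice as second factors. The next theorem was proved by Bom and Bessa \cite{bom} for $H_f$ unbounded above. We keep their plan, which is to derive Cauchy's equation from independent refinements and then use a dense group of translations. A local argument takes the place of their use of unboundedness.

\begin{theorem}\label{thm:two}
Let $f$ be continuous on $[0,1]$ with $f(0)=f(1)=0$, and not linear on any interval $[0,\varepsilon]$. Let $N_1,N_2\ge2$ be integers with $\log N_1/\log N_2$ irrational. Suppose that for each $N\in\{N_1,N_2\}$ the value $H_f(P\otimes U_N)$ is a function of $H_f(P)$, as $P$ ranges over all finite distributions. Then $H_f$ is a multiple of a Tsallis entropy with $q>0$.
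\end{theorem}

\begin{proof}
Fix $N\in\{N_1,N_2\}$ and put $h(x)=Nf(x/N)$. For a finite list $A$ of nonnegative numbers $a_i$ with sum $\frac12$, let $\sigma_f(A)=\sum_if(a_i)-f(\frac12)$, and define $\sigma_h$ in the same way. If $\sigma_f$ vanished identically, then $f$ would be additive, hence linear, on $[0,\frac12]$. So the range $J$ of $\sigma_f$ is a nondegenerate interval containing $0$.

The hypothesis, applied to $P=(A,B)$, gives a function $G$ with
\[
G(\sigma_f(A)+\sigma_f(B))=\sigma_h(A)+\sigma_h(B).
\]
Taking $B=(\frac12)$ gives $G\circ\sigma_f=\sigma_h$. Therefore $G(u)+G(v)=G(u+v)=2G(\frac{u+v}2)$ for $u,v\in J$. Lists of a fixed, sufficiently large length show that $G$ is bounded on a nondegenerate subinterval of $J$. Such a solution of Jensen's equation is affine, so $G(u)=\alpha u$ on $J$. Then $\sigma_{h-\alpha f}=0$, and for some $\beta$ the function
\[
\psi(x)=h(x)-\alpha f(x)-\beta x
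\]
vanishes on $[0,\frac12]$. Also, $\sum_i\psi(p_i)$ is a function of $H_f(P)$.

Fix $x_0\in(0,1)$. Since $f$ is not additive near $0$, there are two lists $A,A'$ of equal length, with entries in $[0,\frac12)$ and sum $1-x_0$, such that $H_f(x_0,A)\ne H_f(x_0,A')$. Let $\eta$ lie strictly between these two values. For every $x$ near $x_0$, the intermediate value theorem gives $t\in[0,1]$ such that
\[
P=\Big(x,\ \frac{1-x}{1-x_0}\big(tA+(1-t)A'\big)\Big)
\]
has $H_f(P)=\eta$. All entries of $P$ after the first are less than $\frac12$, so $\sum_i\psi(p_i)=\psi(x)$. Thus $\psi$ is locally constant on $(0,1)$, and hence $\psi=0$.

Put $K(t)=e^tf(e^{-t})$ for $t\ge0$. We have shown that $K(t+\log N)=\alpha K(t)+\beta$. Let $\Lambda$ be the set of $L\ge0$ for which there is an identity
\[
K(t+L)=\alpha(L)K(t)+\beta(L),\qquad t\ge0.
\]
Here $\alpha(L)\ne0$, because $K$ is not constant on any half-line. So $\Lambda$ is stable under sums and nonnegative differences. It is also closed and contains $\log N_1$ and $\log N_2$, whence $\Lambda=[0,\infty)$.

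As $1$ and $K$ are linearly independent, $\alpha(L)$ and $\beta(L)$ are continuous, and $\alpha(0)=1$. Integrating over $0\le L\le\varepsilon$ with $\varepsilon$ small gives $\int_t^{t+\varepsilon}K=aK(t)+b$ with $a\ne0$. So $K$ is differentiable and $K'\in\spn(1,K)$. Together with $f(1)=0$, this makes $f$ a nonzero multiple of $x-x^q$ or of $x\log x$. Continuity at $0$ and $f(0)=0$ force $q>0$.
\end{proof}

\section{Discussion}

The hypotheses of Theorem \ref{thm:class} cannot be relaxed in the two obvious ways. If $n=m=2$ and $f$ is any strictly convex function, then $H_f(P)$ determines $P$ up to order, so $H_f$ is $(2,2)$-composable. As for continuity, von Neumann \cite{neumann} proved that the numbers
\[
f(x)=\sum_{\nu=0}^\infty 2^{\,2^{\lfloor\nu x\rfloor}-2^{\nu^2}},\qquad x>0,
\]
are algebraically independent. This $f$ is bounded and increasing on $(0,1)$, and $H_f(P)$ again determines $P$ up to order. So $H_f$ is composable for all sizes.

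The entropies (\ref{eq:new}) are functions of the min-entropy $-\log\max P$. If $w$ is convex they are continuous, concave, expansible and maximal at the uniform distribution, and $w$ may be taken of class $C^\infty$. These properties and composability together therefore do not single out the Tsallis entropies. There is no conflict with earlier work. The functions $f$ in question are neither analytic nor strictly convex, as required in \cite{petersen}, and $H_f$ is bounded, which is excluded in \cite{bom}. The law is not of class $C^1$, as required in \cite{enciso}: we have $g(x,0)=x$, whereas for $y\ne0$ the function $g(\cdot,y)$ is constant near the extreme value $w(1)$.

Theorem \ref{thm:dim} also separates entropies that are not composable. Let $n\ge3$ and $m\ge2$. The Kaniadakis entropy has $f(x)=(x^{1+\kappa}-x^{1-\kappa})/(2\kappa)$ with $0<\kappa<1$, and it needs exactly two parameters. For $f(x)=x(\log x)^l$ with an integer $l\ge1$, the number is $\min\{n-1,l\}$. The Fermi--Dirac entropy has $f(x)=x\log x+(1-x)\log(1-x)$. Here $c(f)=0$, because the second term is holomorphic at $0$ without being a polynomial, and so all $n-1$ parameters are needed. In general, for continuous $f$, the number $d_{n,m}(f)$ stays bounded as $n\to\infty$ exactly when $f$ agrees with a generalized polynomial near $0$.

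Lastly, an injective transformation of $H_f$ affects neither (\ref{eq:comp}) nor (\ref{eq:summary}). Theorems \ref{thm:dim} and \ref{thm:class} thus apply equally to entropies of the R\'enyi type $\phi(H_f)$ with $\phi$ injective.

\begin{thebibliography}{99}

\bibitem{bnp} O. Barndorff-Nielsen and K. Pedersen, Sufficient data reduction and exponential families, \emph{Math. Scand.} 22 (1968), 197--202.

\bibitem{bom} C. R. Bom and P. Bessa, General entropy characterization from uniform refinement at two scales with the aid of Agentic AI, arXiv:2612.34885 (2026).

\bibitem{cruz} R. Cruz, F. P. Calmon and Q. Yu, A complete characterization of tensorizable $f$-divergences, arXiv:2608.28556 (2026).

\bibitem{dynkin} E. B. Dynkin, Necessary and sufficient statistics for a family of probability distributions, \emph{Uspekhi Mat. Nauk} 6 (1951), 68--90.

\bibitem{enciso} A. Enciso and P. Tempesta, Uniqueness and characterization theorems for generalized entropies, arXiv:1702.01336 (2017).

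\bibitem{havrda} J. Havrda and F. Charv\'at, Quantification method of classification processes, \emph{Kybernetika} 3 (1967), 30--35.

\bibitem{hotta} M. Hotta and I. Joichi, Composability and generalized entropy, arXiv:cond-mat/9906377 (1999).

\bibitem{losonczi} L. Losonczi, A characterization of entropies of degree $\alpha$, \emph{Metrika} 28 (1981), 237--244.

\bibitem{neumann} J. von Neumann, Ein System algebraisch unabh\"angiger Zahlen, \emph{Math. Ann.} 99 (1928), 134--141.

\bibitem{petersen} H. D. Petersen, Composability in a certain family of entropies, arXiv:0705.0739 (2007).

\bibitem{tsallis} C. Tsallis, Possible generalization of Boltzmann--Gibbs statistics, \emph{J. Stat. Phys.} 52 (1988), 479--487.

\end{thebibliography}

\end{document}
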